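\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\PP}{(\mathsf{P})}
\newcommand{\PN}{(\mathsf{P}_N)}
\newcommand{\Poc}{(\mathsf{P}_{\mathrm{oc}})}
\newcommand{\HH}{\textnormal{\textbf{(H)}}}
\newcommand{\Hoc}{\textnormal{\textbf{(H$_{\mathrm{oc}}$)}}}
\newcommand{\CO}{\textnormal{\textbf{(CO$_N$)}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
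\DeclareMathOperator{\Lip}{Lip}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hypH}{Hypotheses (H)}
\newtheorem*{hypHoc}{Hypotheses (H$_{\mathrm{oc}}$)}

\title{The Sobolev Threshold for Mean-Field Optimal Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much Sobolev regularity in space mean-field optimal controls retain when the control cost is strongly convex but not large. In dimension $d\geq2$, for every compact convex control set with non-empty interior and every cost $\frac{\lambda}{2}|u|^2$ with $0<\lambda<T$, we construct smooth data whose unique optimal control has no $W^{1,2}_{\loc}$ version, for almost every time in a prescribed compact subinterval of $(0,T-\lambda)$. The drift is arbitrarily small and the Hessian of the final cost has norm at most one. The example satisfies the uniform coercivity estimate of Bonnet and Rossi, which therefore does not imply Lipschitz regularity. Conversely, for $C^2$ non-local data, a compact convex control set and any strongly convex control cost, every optimal control has a version in $L^2_tW^{1,q}_{\loc}$ for all $q<2$. The two results match exactly on the scale of subquadratic Orlicz spaces.
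\end{abstract}

{\small\textbf{MSC2020 Subject Classification.} 35B65, 35F21, 49N60, 49N80, 93A16}

\section{Introduction}

A large population of indistinguishable agents is conveniently described by a curve of probability measures. A planner who steers it then looks for a vector field which tells each agent what to do according to its position. This leads to \emph{mean-field optimal control problems} of the form
\begin{equation*}
\PP\quad\left\{
\begin{aligned}
&\min_{u}\ \int_0^T\Big(L(t,\mu(t))+\int_{\R^d}\psi(u(t,x))\dd\mu(t)(x)\Big)\dd t+\varphi(\mu(T)),\\
&\ \partial_t\mu(t)+\nabla\cdot\big((v(t,\mu(t),\cdot)+u(t,\cdot))\mu(t)\big)=0,\qquad\mu(0)=\mu^0,
\end{aligned}\right.
\end{equation*}
where $\mu^0$ has compact support and $u$ is a Borel map with values in a compact convex set $U\subset\R^d$. Such problems are limits of discrete problems $\PN$, in which $\mu(t)$ is the empirical measure of $N$ agents with individual open-loop controls (see \cite{CLOS,FLOS}).

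What can be done with an optimal field depends on its regularity in space. Lipschitz fields generate classical flows, and a Lipschitz bound is for this reason often imposed in advance, as in \cite{FS}. Sobolev and $BV$ fields fall within the weaker theory of \cite{Amb,DL}. Along an optimal pair $(\mu^*,u^*)$, the field $u^*(t,\cdot)$ is only determined where there is mass. The question is thus how regular its best \emph{version} is, a version being a Borel map on $\R^d$ which agrees with $u^*(t,\cdot)$ at $\mu^*(t)$-almost every point.

This question was raised by Bonnet and Rossi \cite{BR}. Their Theorem 1 provides a Lipschitz optimal control when the strong convexity constant $\lambda$ of $\psi$ exceeds a threshold depending on $T$ and on the $C^2$-norms of the data. They derive it from their Theorem 2, which asserts the same conclusion under a second-order coercivity estimate \CO{} along the solutions of $\PN$. Ciampa and Rossi \cite{CR} obtained Lipschitz optimal controls for large $\lambda$ by vanishing viscosity. For potential mean-field games, related results hold for short horizons \cite{GS} or under displacement convexity \cite{GM}.

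Less is known below the threshold. Value functions remain semiconcave \cite{BF,CS}, which for non-interacting agents yields a feedback of bounded variation, possibly with jumps. The known obstruction to Lipschitz regularity is the maximisation of the variance on the line \cite{BR,BRvar}. There, when $\lambda\leq T$, the population splits at $t=0$ into two halves which separate at constant speed. This singularity is mild, since at each time $t>0$ there is a version with Lipschitz constant $1/t$. Likewise, for Tonelli Lagrangians, minimising curves are driven by a Lipschitz field at intermediate times \cite{BB,Mather}. One may therefore hope that the threshold only matters near $t=0$.

\bigskip

In this article we show that this is not so, and we identify the Sobolev regularity which survives. By a \emph{subquadratic Young function} we mean a convex map $\Phi:[0,+\infty)\to[0,+\infty)$ with $\Phi(0)=0$ such that $\hat\Phi(r):=\Phi(r)/r^2$ is non-increasing, and we set
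\[
\Ic(\Phi):=\int_1^{+\infty}\frac{\Phi(r)}{r^3}\dd r .
\]
Examples are $r^q$ with $1\leq q\leq2$, for which $\Ic(\Phi)$ is finite exactly when $q<2$, and $r^2/\log^a(e^{2a}+r)$ with $a>0$, for which it is finite exactly when $a>1$. Our first main result is the following example.

\begin{thm}[Optimal controls with no $W^{1,2}$ version]\label{thm:lower}
Let $d\geq2$ and let $U\subset\R^d$ be compact and convex with non-empty interior. Let $\psi$ be $C^2$ near $U$, with $\lambda\Id\leq\nabla^2\psi\leq\Lambda\Id$ on $U$ and $0<\lambda\leq\Lambda<T$. Let $\mu^0\in\Pc_c(\R^d)$ have a density which is positive almost everywhere on some ball, and let $I\subset(0,T-\Lambda)$ be a compact interval.

Then there is $C>0$ such that, for every small $\eps>0$, one can find $C^\infty$ maps $b(t,x)$, $\ell(t,x)$, $g(x)$ with
\begin{equation}\label{eq:size}
|b|+|\D_xb|+|\D_x^2b|+|\nabla_x^2\ell|\leq C\eps,\qquad|\nabla_x\ell|+|\nabla g|\leq C,\qquad|\nabla^2g|\leq1,
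\end{equation}
for which problem $\PP$ with $v=b$, $L(t,\mu)=\int\ell(t,\cdot)\dd\mu$ and $\varphi(\mu)=\int g\dd\mu$ has the following properties.
\begin{enumerate}
\item[\textnormal{(a)}] There is exactly one optimal pair $(\mu^*,u^*)$, up to changes of $u^*$ on $\mu^*(t)\dd t$-null sets.
\item[\textnormal{(b)}] For almost every $t\in I$, every version $w\in W^{1,1}_{\loc}(\R^d,\R^d)$ of $u^*(t,\cdot)$ satisfies $\Phi(|\D w|)\notin L^1_{\loc}$ for all subquadratic Young functions with $\Ic(\Phi)=+\infty$. In particular, no version belongs to $W^{1,2}_{\loc}$.
\item[\textnormal{(c)}] The coercivity estimate \CO{} of \cite{BR} holds with constant $\lambda-C\eps$ along every solution of $\PN$, for every $N\geq1$ and every initial configuration.
\end{enumerate}
\end{thm}

For $\psi(u)=\frac\lambda2|u|^2$, the ranges $\lambda<T$ and $t<T-\lambda$ are optimal up to their endpoints. Indeed, for data satisfying \eqref{eq:size} with $\eps$ small, Lipschitz versions exist for $t>T-\lambda+O(\eps)$, hence on the whole of $[0,T]$ if $\lambda>T$ (Section \ref{sec:sharp}). On crossing the threshold, the guaranteed regularity at positive times thus drops from $W^{1,\infty}$ to below $W^{1,2}$. Items (b) and (c) also show that \cite[Theorem 2]{BR} does not hold as stated. In Section \ref{sec:sharp} we locate the step at fault, and check that the conclusion of \cite[Theorem 1]{BR} remains valid in our setting.

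The mechanism is as follows. The final cost divides the population along a hyperplane into two groups with different costates. At first the control constraint is saturated, so both groups use the same control and remain in contact. A weak shear wave then travels along the interface, and only one group has an interest in riding it. That group slips along the interface at a speed $\omega$, while the gap $\delta$ between the groups opens only at a rate comparable to $\omega^2$. The Dirichlet energy of any field filling the gap is then bounded below by a multiple of $\int\mathrm{d}\delta/\delta$, which diverges at the tip of the crack. As the tip travels with the wave, it is present at every time in $I$.

Our second main result shows that nothing worse can happen on this scale, even for non-local data.

\begin{thm}[Sobolev regularity for every $\lambda>0$]\label{thm:upper}
Let $d\geq1$ and $\mu^0\in\Pc_c(\R^d)$. Assume hypotheses \HH{} of Section \ref{sec:MF}, namely that $U$ is compact and convex, $\psi$ is strongly convex, $v$ is sublinear, and the data and their first variations are $C^2$ in space. Let $(\mu^*,u^*)$ be any optimal pair for $\PP$.

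Then there is a Borel map $w:(0,T]\times\R^d\to U$, continuous in $x$, such that $w(t,\cdot)$ is a $W^{1,1}_{\loc}$ version of $u^*(t,\cdot)$ for almost every $t$. Its divergence is bounded from below, and for every ball $\Bc$ there is $C_\Bc>0$ such that
\begin{equation}\label{eq:upper}
\int_0^T\!\!\int_\Bc\Phi(|\D_xw|)\dd x\dd t\leq C_\Bc\,\Ic(\Phi)\qquad\text{and}\qquad\int_0^T\|\D_xw(t,\cdot)\|_{L^q(\Bc)}^2\dd t\leq\frac{C_\Bc}{2-q},
\end{equation}
for all subquadratic Young functions $\Phi$ and all $q\in[1,2)$.
\end{thm}

For $d\geq2$, the local integrability of $\Phi(|\D_xw|)$ can therefore be guaranteed under \HH{} \emph{if and only if} $\Ic(\Phi)<+\infty$. This criterion is the same for every control set with non-empty interior, be it a ball or a box.

The proof of Theorem \ref{thm:upper} has two parts. We first show that almost every agent solves one and the same finite-dimensional problem, which is the usual link between mean-field control and potential games \cite{LL07}. We then fill the cracks with characteristics issued from a smoothed value function. This is the Lasry--Lions regularisation \cite{LL86} in the form used by Bernard \cite{Bernard}, which gives Lipschitz fields for Tonelli Hamiltonians. Ours is degenerate wherever the constraint is active. We use instead the dissipation of the trace in the Riccati equation, together with a Monge--Amp\`ere density which is almost conserved along characteristics. The Riccati equation is classical in this context \cite{CaF}, and the use of its quadratic term as a dissipation is familiar from \cite{Evans}.

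\begin{rmk}[Comparison with Lorentzian optimal transport]
Velocity constraints are known to affect intermediate regularity. Suhr \cite[Theorem 2.10]{Suhr} proved that the direction field of a Lorentzian displacement interpolation between measures with disjoint supports is locally $\frac12$-H\"older. He showed that this exponent is optimal by prescribing two measures carried by curves and joined by null geodesics. In Theorem \ref{thm:lower}, the final state is free and the initial density may be smooth. We are not aware of earlier counterparts of the Sobolev bounds \eqref{eq:upper} or of their sharpness at positive times.
\end{rmk}

The article is organised as follows. Section \ref{sec:prelim} collects preliminary facts. In Section \ref{sec:oc} we build Sobolev feedbacks for finite-dimensional problems, and in Section \ref{sec:MF} we reduce $\PP$ to such a problem. Theorems \ref{thm:lower} and \ref{thm:upper} are proven in Section \ref{sec:proofs}. Section \ref{sec:sharp} deals with the optimality of the range of parameters and with the consequences for $\PN$.

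\section{Preliminaries}\label{sec:prelim}

In this section, we fix notation and recall standard facts. Matrices and tensors carry the Euclidean norm $|\cdot|$. We write $\Pc(K)$ for the probability measures on a set $K$, $\Pc_c(\R^d)$ for those with compact support, and $W_1$ for the Wasserstein distance of order one.

\subsection{First variations of functionals of measures}

\begin{Def}[First variation]
A map $F'(\mu;z)$ is a \emph{first variation} of $F:\Pc_c(\R^d)\to\R^k$ if, for all $\mu,\tilde\mu\in\Pc_c(\R^d)$,
\[
F(\tilde\mu)-F(\mu)=\int_0^1\!\!\int_{\R^d}F'\big((1-s)\mu+s\tilde\mu;z\big)\dd(\tilde\mu-\mu)(z)\dd s .
\]
\end{Def}

Let $\Bc$ be a closed ball and suppose that $\D_zF'$ is continuous on the compact set $\Pc(\Bc)\times\Bc$. By Kantorovich--Rubinstein duality, $F$ is then $W_1$-Lipschitz on $\Pc(\Bc)$, and
\begin{equation}\label{eq:firstvar}
F(\tilde\mu)-F(\mu)=\int F'(\mu;z)\dd(\tilde\mu-\mu)(z)+o(W_1(\mu,\tilde\mu)).
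\end{equation}
The remainder is uniform in $\mu$, and in any parameter ranging over a compact set on which $\D_zF'$ depends continuously.

\subsection{The maximised Hamiltonian}

Let $U$ be compact and convex, and let $\psi\in C^0(U)$ be $\lambda$-strongly convex, i.e.\ $\psi-\frac\lambda2|\cdot|^2$ is convex with $\lambda>0$. The function $h(p):=\max_{u\in U}\{\la p,u\ra-\psi(u)\}$ is convex and $C^1$, and its gradient $\Pi(p):=\nabla h(p)\in U$ is the unique maximiser. Moreover,
\begin{equation}\label{eq:coco}
\la p-p',\Pi(p)-\Pi(p')\ra\geq\lambda|\Pi(p)-\Pi(p')|^2
\end{equation}
for all $p,p'\in\R^d$. In particular, $\Pi$ is $\frac1\lambda$-Lipschitz.

\section{Sobolev feedbacks in finite-dimensional optimal control}\label{sec:oc}

In this section, we study the problem
\[
\Poc\qquad V(s,z):=\min_{\alpha}j(s,z,\alpha),\qquad j(s,z,\alpha):=\int_s^T\big(\ell(t,x(t))+\psi(\alpha(t))\big)\dd t+g(x(T)),
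\]
where $\alpha\in L^\infty([s,T],U)$, $\dot x=b(t,x)+\alpha$ and $x(s)=z$. Unless stated otherwise, optimal trajectories start at time $0$.

\begin{hypHoc}\hfill
\begin{enumerate}
\item[(i)] The set $U$ is compact and convex, and $\psi\in C^0(U)$ is $\lambda$-strongly convex for some $\lambda>0$.
\item[(ii)] The maps $b,\ell,g$ and their $x$-derivatives of order one and two are continuous. These derivatives and $b$ itself are bounded.
\end{enumerate}
\end{hypHoc}

Optimal controls exist under these hypotheses. By the Pontryagin Maximum Principle (see \cite[Chapters 22--23]{Clarke}), each of them has the continuous representative $\alpha=\Pi(p)$, where
\begin{equation}\label{eq:ham}
\dot x=b(t,x)+\Pi(p),\qquad\dot p=-\D_xb(t,x)^\top p+\nabla_x\ell(t,x),
\end{equation}
and $p(T)=-\nabla g(x(T))$. The adjoint equation says that $p(s)=-\nabla_zj(s,x(s),\alpha)$. By Gr\"onwall's Lemma, the first two $z$-derivatives of $j$ are bounded by a constant $K$ independent of $(s,z,\alpha)$. Hence $V(s,\cdot)$ is $K$-Lipschitz and $V(s,\cdot)-\frac K2|\cdot|^2$ is concave. Since restrictions of optimal controls are optimal, every optimal trajectory also satisfies
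\begin{equation}\label{eq:super}
V(s,z)\leq V(s,x(s))-\la p(s),z-x(s)\ra+\tfrac K2|z-x(s)|^2\qquad\text{for all }z\in\R^d,
\end{equation}
at every time $s$.

\begin{lem}[Comparison of two extremals]\label{lem:two}
Let $(x_i,p_i)$, $i=1,2$, solve \eqref{eq:ham} with $|p_i|\leq R_p$. Set $\Delta x=x_1-x_2$, $\Delta p=p_1-p_2$ and $\Delta\alpha=\Pi(p_1)-\Pi(p_2)$. Then
\[
\tfrac{\mathrm d}{\mathrm dt}\la\Delta p,\Delta x\ra\geq\lambda|\Delta\alpha|^2-\big(R_p\|\D_x^2b\|_\infty+\|\nabla_x^2\ell\|_\infty\big)|\Delta x|^2 .
\]
\end{lem}

\begin{proof}
The derivative equals
\[
\la\Delta p,\Delta\alpha\ra+\la\nabla_x\ell(t,x_1)-\nabla_x\ell(t,x_2),\Delta x\ra+\sum_{i=1}^2(-1)^{i+1}\la p_i,b(t,x_1)-b(t,x_2)-\D_xb(t,x_i)\Delta x\ra,
\]
and we conclude by \eqref{eq:coco} and Taylor's formula.
\end{proof}

\begin{prop}[Existence of a Sobolev feedback]\label{prop:feedback}
Under \Hoc, there is a Borel map $w:(0,T]\times\R^d\to U$, continuous in $x$, such that $\alpha(t)=w(t,x(t))$ for every optimal trajectory and every $t\in(0,T]$. Moreover, $w(t,\cdot)\in W^{1,1}_{\loc}$ for almost every $t$, its divergence is bounded from below, and \eqref{eq:upper} holds.
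\end{prop}

\begin{proof}
It suffices to build $w$ on each interval $(s,s+\tau]\subset(0,T]$, for a small $\tau>0$ independent of $s$. The constants $C$ below do not depend on $s$, $\tau$, $z$ or $k$.

\smallskip
\emph{Regularised characteristics.} Let $f_k$ and $h_k$ be mollifications of $-V(s,\cdot)$ and $h$ at scale $1/k$, and set $\Pi_k=\nabla h_k$. Then $|\nabla f_k|\leq K$ and $\nabla^2f_k\geq-K\Id$. The maps $\Pi_k$ take values in $U$, converge uniformly to $\Pi$, and satisfy $0\leq\D\Pi_k\leq\frac1\lambda\Id$. Let $(X,P)(t,z)$ solve \eqref{eq:ham} with $\Pi_k$ in place of $\Pi$, starting from $(z,\nabla f_k(z))$ at time $s$. It is $C^1$ in $z$, and $|P|+|X-z|\leq C$. Along this curve, consider the uniformly bounded matrices
\[
A=\D\Pi_k(P),\qquad B=\D_xb(t,X),\qquad Q=\nabla_x^2\ell(t,X)-\textstyle\sum_iP_i\nabla_x^2b_i(t,X),
\]
and the maximal solution, which is symmetric, of
\[
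\dot S=Q-B^\top S-SB-SAS,\qquad S(s)=\nabla^2f_k(z).
\]
Its least eigenvalue $\varsigma$ is locally Lipschitz. At almost every time, $\dot\varsigma=\la\dot Se,e\ra\geq-C(1+\varsigma^2)$, where $e$ is a corresponding unit eigenvector. Thus $\arctan\varsigma$ decreases at a rate at most $C$, and $S\geq-(K+1)\Id$ up to time $s+\tau$ if $\tau$ is small. Put
\[
\kappa:=K+2,\qquad\Sigma:=S+\kappa\Id\geq\Id,\qquad\sigma:=\tr\Sigma\geq1 .
\]
We have $|S|\leq C\sigma$, and $\lambda|AS|^2\leq\tr(SAS)$ because $\lambda A^2\leq A$. Taking the trace of the Riccati equation gives
\begin{equation}\label{eq:dissip}
\lambda|AS|^2\leq C\sigma-\dot\sigma .
\end{equation}
In particular $\sigma$ cannot blow up, and $S$ exists on $[s,s+\tau]$.

Let $J$ solve $\dot J=(B+AS)J$ with $J(s)=\Id$. The pair $(J,SJ)$ solves the variational equations, so $\D_zX=J$ and $\D_zP=SJ$. Being a proper local diffeomorphism, $X(t,\cdot)$ is a diffeomorphism of $\R^d$. We may then define $w_k$ by $w_k(t,X):=\Pi_k(P)$, and we find
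\[
\D_xw_k(t,X)=AS,\qquad\nabla\cdot w_k\geq-(K+1)d/\lambda .
\]

\emph{An almost conserved density.} The matrices $\Sigma^{-1}$ and $\Sigma^{-1}S=S\Sigma^{-1}=\Id-\kappa\Sigma^{-1}$ are uniformly bounded. Hence so is
\[
\tfrac{\mathrm d}{\mathrm dt}\log(\det J\det\Sigma)=\tr B+\tr\big(\Sigma^{-1}(Q-B^\top S-SB)\big)+\kappa\tr(AS\Sigma^{-1}).
\]
Since $\det\Sigma\geq\sigma/d$, it follows that
\[
\det J\leq C\,\frac{M_k(z)}{\sigma},\qquad\text{where }M_k(z):=\det(\nabla^2f_k(z)+\kappa\Id).
\]
Given a ball $\Bc$, the sets $X(t,\cdot)^{-1}(\Bc)$ lie in a fixed ball $\Bc'$. As $M_k$ is the Jacobian of the injective map $z\mapsto\nabla f_k(z)+\kappa z$, we have $\int_{\Bc'}M_k\leq C_\Bc$. By a change of variables,
\begin{equation}\label{eq:change}
\int_\Bc\Phi(|\D_xw_k(t,x)|)\dd x\leq C\int_{\Bc'}\frac{\Phi(|AS|)}{\sigma}M_k(z)\dd z .
\end{equation}

\emph{Integral estimates.} If $|AS|\leq\sqrt\sigma$, then $\Phi(|AS|)\leq\Phi(\sqrt\sigma)\leq\sigma\Phi(1)$. Otherwise, $\Phi(|AS|)\leq|AS|^2\hat\Phi(\sqrt\sigma)$. By \eqref{eq:dissip} and the bound $\Phi(1)\leq2\Ic(\Phi)$, we obtain
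\[
\int_s^{s+\tau}\frac{\Phi(|AS|)}{\sigma}\dd t\leq\int_s^{s+\tau}\Big(\Phi(1)+\frac{C\sigma-\dot\sigma}{\lambda\sigma}\hat\Phi(\sqrt\sigma)\Big)\dd t\leq C\Phi(1)+\frac1\lambda\int_1^{+\infty}\hat\Phi(\sqrt r)\frac{\mathrm dr}{r}\leq C\,\Ic(\Phi).
\]
Together with \eqref{eq:change}, this is the first bound of \eqref{eq:upper} for $w_k$. Next, \eqref{eq:change} with $\Phi(r)=r^q$ and H\"older's inequality give
\[
\|\D_xw_k(t,\cdot)\|^2_{L^q(\Bc)}\leq C_\Bc\int_{\Bc'}|AS|^2\sigma^{-2/q}M_k\dd z .
\]
The second bound follows, since $\lambda\int_s^{s+\tau}|AS|^2\sigma^{-2/q}\dd t\leq C+\frac{q}{2-q}$ by \eqref{eq:dissip}.

\smallskip
\emph{Passage to the limit.} Let $\mathcal E$ be the set of solutions of \eqref{eq:ham} on $[s,s+\tau]$ whose initial values satisfy \eqref{eq:super}. It contains the restrictions of all optimal extremals. Its elements have uniformly bounded costates, and any two of them satisfy $\la\Delta p(s),\Delta x(s)\ra\geq-K|\Delta x(s)|^2$. If $\Delta x(t)=0$ for some $t>s$, Lemma \ref{lem:two} and Gr\"onwall's Lemma yield
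\[
\lambda\int_s^t|\Delta\alpha|^2\leq C\max_{[s,t]}|\Delta x|^2\leq C\tau\int_s^t|\Delta\alpha|^2 .
\]
For small $\tau$ this forces $\Delta\alpha=0$ on $[s,t]$. Thus all elements of $\mathcal E$ passing through a point $(t,x)$ with $t>s$ share the same value of $\Pi(p(t))$, which we call $w(t,x)$.

Let $(t_k,x_k)\to(t,x)$ with $t>s$. The regularised characteristics through $(t_k,x_k)$ have bounded initial values $(z_k,\nabla f_k(z_k))$, whose cluster points satisfy \eqref{eq:super}. Every subsequence of these curves therefore has a further subsequence converging uniformly to an element of $\mathcal E$ through $(t,x)$. Hence $w(t,x)$ is defined everywhere and $w_k(t_k,x_k)\to w(t,x)$. This implies that $w$ is continuous and that $w_k\to w$ locally uniformly on $(s,s+\tau]\times\R^d$.

Finally, $\D_xw_k$ is bounded in $L^{3/2}((s,s+\tau)\times\Bc)$, so it converges weakly there to $\D_xw$. The bound on the divergence passes to the limit, and so does \eqref{eq:upper} by convexity and lower semicontinuity.
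\end{proof}

\section{Mean-field optimal controls and individual optimality}\label{sec:MF}

In this section, we reduce $\PP$ to a problem of the form $\Poc$ under the following assumptions.

\begin{hypH}\hfill
\begin{enumerate}
\item[(i)] The set $U$ is compact and convex, and $\psi\in C^0(U)$ is $\lambda$-strongly convex for some $\lambda>0$.
\item[(ii)] There is $M>0$ such that $|v(t,\mu,x)|\leq M(1+|x|+\int|z|\dd\mu(z))$.
\item[(iii)] The maps $v,L,\varphi$ have first variations $v'(t,\mu,x;z)$, $L'(t,\mu;z)$, $\varphi'(\mu;z)$. These six maps and their derivatives of order at most two in $(x,z)$ exist, and are jointly continuous when $\mu$ ranges over $\Pc(\Bc)$, for any closed ball $\Bc$.
\end{enumerate}
\end{hypH}

This is a variant of the setting of \cite{BR}, written with first variations instead of Wasserstein Hessians. It covers the usual interactions through $C^2$ kernels, such as $v=H*\mu$ with $H$ sublinear.

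\subsection{Lagrangian representation of admissible pairs}

A pair $(\mu,u)$ is \emph{admissible} if $\mu(\cdot)$ is narrowly continuous with uniformly bounded supports, $u$ is Borel with values in $U$, and the Cauchy problem in $\PP$ holds in the sense of distributions.

\begin{lem}[Superposition and projection]\label{lem:superpos}
Assume \HH.
\begin{enumerate}
\item[\textnormal{(a)}] If $(\mu,u)$ is admissible, there is a random absolutely continuous curve $X$ such that $X_t$ has law $\mu(t)$ and $\dot X_t=v(t,\mu(t),X_t)+\alpha_t$, with $\alpha_t:=u(t,X_t)$.
\item[\textnormal{(b)}] Conversely, let $(X,\alpha)$ be a bounded measurable process solving this equation, where $\alpha_t\in U$, $\mu(t)$ is the law of $X_t$ and $\mu(0)=\mu^0$. Then there is $u$ such that $(\mu,u)$ is admissible and $\int_0^T\!\int\psi(u)\dd\mu(t)\dd t\leq\E\int_0^T\psi(\alpha_t)\dd t$.
\end{enumerate}
\end{lem}

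\begin{proof}
Item (a) is the superposition principle \cite[Theorem 8.2.1]{AGS}. For (b), take $u(t,x)=\E[\alpha_t\,|\,X_t=x]$ and apply Jensen's inequality.
\end{proof}

\subsection{Reduction to a finite-dimensional problem}

\begin{prop}[Individual optimality]\label{prop:reduction}
Assume \HH, let $(\mu^*,u^*)$ be optimal for $\PP$, and let $(X,\alpha)$ be given by Lemma \ref{lem:superpos}\textnormal{(a)}. Then there are $b,\ell,g$ satisfying \Hoc{} such that $j(0,X_0,\alpha)=V(0,X_0)$ almost surely. The bounds in \Hoc-(ii) depend only on $v,L,\varphi,U,T$ and $\supp(\mu^0)$.
\end{prop}

\begin{proof}
By \HH-(ii) and Gr\"onwall's Lemma, all the trajectories below stay in a fixed closed ball $\Bc$, on which $v$ is Lipschitz in $(\mu,x)$. Let $\Omega$ be the underlying probability space. Define $b(t,x):=v(t,\mu^*(t),x)$, $g(z):=\varphi'(\mu^*(T);z)$ and
\[
\ell(t,z):=L'(t,\mu^*(t);z)-\E\la P_t,v'(t,\mu^*(t),X_t;z)\ra,
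\]
where $P$ solves
\[
\dot P_t=-\D_xb(t,X_t)^\top P_t+\nabla_z\ell(t,X_t),\qquad P_T=-\nabla g(X_T).
\]
This is an affine equation in $L^\infty(\Omega,\R^d)$ with bounded continuous coefficients. It has a unique solution, bounded in terms of the data listed in the statement.

Fix an event $\mathcal A\subset\Omega$, a control $\tilde\alpha\in L^\infty([0,T],U)$ and $\eta\in(0,1)$. On $\Omega\times[0,1]$, use the control $\tilde\alpha$ on $\mathcal A\times[0,\eta]$ and $\alpha$ elsewhere. Let $\mu^\eta(t)$ be the law of the solution of the corresponding non-local equation starting from $X_0$. Then
\[
\mu^\eta(t)=\E\big[(1-\eta1_{\mathcal A})\delta_{X^\eta_t}+\eta1_{\mathcal A}\delta_{Y^\eta_t}\big],
\]
where $X^\eta$ and $Y^\eta$ start from $X_0$ and follow the drift $v(t,\mu^\eta(t),\cdot)$ with controls $\alpha$ and $\tilde\alpha$ respectively. Let $Y$ start from $X_0$ and follow $b$ with control $\tilde\alpha$, and set $Z=X^\eta-X$. Since $W_1(\mu^\eta(t),\mu^*(t))\leq\|Z_t\|_\infty+C\eta$, Gr\"onwall's Lemma shows that $Z$, $Y^\eta-Y$ and $W_1(\mu^\eta,\mu^*)$ are uniformly $O(\eta)$. Thus, for $f\in C^2$,
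\begin{equation}\label{eq:expand}
\int f\dd(\mu^\eta(t)-\mu^*(t))=\E\la\nabla f(X_t),Z_t\ra+\eta\,\E\big[1_{\mathcal A}(f(Y_t)-f(X_t))\big]+O(\eta^2).
\end{equation}
By \eqref{eq:firstvar}, we also have
\[
\dot Z_t=\D_xb(t,X_t)Z_t+\int v'(t,\mu^*(t),X_t;z)\dd(\mu^\eta(t)-\mu^*(t))(z)+o(\eta).
\]
Using the definition of $\ell$, and then \eqref{eq:firstvar} and \eqref{eq:expand}, we get
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}\E\la P_t,Z_t\ra&=\E\la\nabla_z\ell(t,X_t),Z_t\ra+\int(L'-\ell)\dd(\mu^\eta(t)-\mu^*(t))+o(\eta)\\
&=L(t,\mu^\eta(t))-L(t,\mu^*(t))-\eta\,\E\big[1_{\mathcal A}(\ell(t,Y_t)-\ell(t,X_t))\big]+o(\eta).
\end{align*}
In the same way,
\[
\E\la P_T,Z_T\ra=\varphi(\mu^*(T))-\varphi(\mu^\eta(T))+\eta\,\E\big[1_{\mathcal A}(g(Y_T)-g(X_T))\big]+o(\eta).
\]
We integrate in time and add the control costs. The total cost of the perturbed process exceeds the optimal one by
\[
\eta\,\E\big[1_{\mathcal A}\big(j(0,X_0,\tilde\alpha)-j(0,X_0,\alpha)\big)\big]+o(\eta),
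\]
and this is non-negative by Lemma \ref{lem:superpos}(b). As $\mathcal A$ is arbitrary, $j(0,X_0,\alpha)\leq j(0,X_0,\tilde\alpha)$ almost surely. Letting $\tilde\alpha$ range over a countable $L^1$-dense set proves that $\alpha$ is almost surely optimal. To obtain \Hoc-(ii), multiply $b,\ell,g$ by a smooth cut-off equal to one on $\Bc$. This changes nothing for trajectories issued from $\supp(\mu^0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower} and Theorem \ref{thm:upper}}\label{sec:proofs}

\subsection{A travelling crack and proof of Theorem \ref{thm:lower}}

The proof has four steps. We define the data in Step 1, and show in Step 2 that each agent chooses between two problems with affine final costs. These are solved explicitly in Step 3. In Step 4 we measure the resulting crack and conclude. All constants are independent of $\eps$, which is taken as small as needed.

\paragraph*{Step 1: Definition of the data.}
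After a translation, the density of $\mu^0$ is positive almost everywhere on the open ball $B(0,2R_0)$. Fix times
\[
\max I<s_0<t_0<t_1<t_2<T-\Lambda .
\]
Let $u_1$ be an interior point of $U$, and let $u_0=u_1+Rn$, with $R>0$ and $|n|=1$, be a nearest point of $\partial U$. The closed ball of centre $u_1$ and radius $R$ lies in $U$. A hyperplane supporting $U$ at $u_0$ also supports this ball, so $\la u-u_0,n\ra\leq0$ on $U$. Consequently,
\begin{equation}\label{eq:sat}
\Pi(\nabla\psi(u_0)+rn)=u_0\qquad\text{for all }r\geq0 .
\end{equation}
Since $d\geq2$, we can fix a unit vector $e$ orthogonal to $n$.

Near $\bar p_1:=\nabla\psi(u_1)$, the map $\Pi$ is the local inverse of $\nabla\psi$, so that $\nabla^2h\geq\frac1\Lambda\Id$. We fix $m>0$ such that
\begin{equation}\label{eq:hconvex}
\theta\mapsto h(\bar p_1+\theta n)-\theta^2/(2\Lambda)\quad\text{is convex on }[-m,m].
\end{equation}
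Set $\bar p_0:=\nabla\psi(u_0)+2mn$ and $p_\pm:=\bar p_0\pm mn$. By \eqref{eq:sat}, $\Pi(p_+)=\Pi(p_-)=u_0$. Let $\bar p(\cdot)$ be a smooth curve equal to $\bar p_0$ on $[0,t_1]$ and to $\bar p_1$ on $[t_2,T]$.

Choose $r_0$ with $m<r_0<m(T-t_2)/\Lambda$. By mollifying the uniform density on $[-m,m]$, we obtain a smooth even probability density $\vartheta\leq\frac1{2m}$, supported in $[-r_0,r_0]$ and non-increasing on $[0,+\infty)$. The function $G:=-m|\cdot|*\vartheta$ is smooth and even, with
\[
-1\leq G''\leq0,\qquad|G'|\leq m,\qquad G(y)\leq-m|y|,
\]
the last inequality being an equality for $|y|\geq r_0$. On $[0,r_0]$, the function $G'$ is convex and goes from $0$ to $-m$, so $G'(y)\leq-my/r_0$. Integrating back from $r_0$ gives $G(y)\geq-\frac{m}{2r_0}(r_0^2+y^2)$ for $|y|\leq r_0$. Testing with $y=\theta r_0/m$, we deduce
\begin{equation}\label{eq:Gamma}
\Gamma(\theta):=\sup_{y\in\R}\{G(y)+\theta y\}\geq-\frac{r_0}{2m}(m^2-\theta^2)\qquad\text{for }|\theta|\leq m .
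\end{equation}

The wave has speed $c:=R_0/T$ in the frame moving with velocity $u_0$, and its phase is
\[
\zeta(t,x):=t-\tfrac1c\la x-tu_0,e\ra .
\]
Put $\zeta_1:=(t_0-s_0)/2$. Let $\Theta\in C^\infty(\R)$ be positive on $(0,\zeta_1)$ and zero elsewhere. Let $\chi$ be smooth, equal to $1$ on $[0,t_0]$ and to $0$ on $[t_1,T]$. The data of the example are
\begin{equation}\label{eq:data}
\begin{aligned}
b(t,x)&:=\eps\chi(t)\Theta(\zeta(t,x))\,n,\\
\ell(t,x)&:=\la\dot{\bar p}(t),x\ra+\la p_-,b(t,x)\ra,\\
g(x)&:=-\la\bar p_1,x\ra+G(\la x,n\ra-y_*),
\end{aligned}
\end{equation}
where $y_*\in\R$ will be chosen in Step 3. They satisfy \Hoc{} and \eqref{eq:size} whatever the value of $y_*$, and the adjoint equation reads
\begin{equation}\label{eq:adj}
\dot p=\dot{\bar p}+\frac\eps c\,\chi(t)\Theta'(\zeta)\la p-p_-,n\ra\,e .
\end{equation}

\paragraph*{Step 2: Reduction to two affine final costs.}
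For $|\theta|\leq m$, let $(\mathsf P^\theta)$ denote problem $\Poc$ with $g$ replaced by $g_\theta(x):=-\la\bar p_1+\theta n,x\ra+\theta y_*$. We write $j_\theta(z,\alpha)$ and $V_\theta(z)$ for its cost and value at time $0$.

\begin{lem}[Only two strategies are used]\label{lem:branches}
One has $V(0,\cdot)=\min\{V_m,V_{-m}\}$. Every control optimal for $\Poc$ from $z$ is optimal for $(\mathsf P^\theta)$, for some $\theta\in\{m,-m\}$ such that $V_\theta(z)=V(0,z)$. Moreover, $\nabla^2g$ vanishes at the endpoint of its trajectory.
\end{lem}

\begin{proof}
Since $b$ and $\ell$ vanish on $[t_2,T]$, we have
\[
V_\theta(z)=-(T-t_2)h(\bar p_1+\theta n)+\inf_\alpha\Big\{\int_0^{t_2}\big(\ell(t,x)+\psi(\alpha)\big)\dd t+g_\theta(x(t_2))\Big\}.
\]
The infimum is concave in $\theta$. By \eqref{eq:hconvex}, so is $V_\theta(z)+\frac{T-t_2}{2\Lambda}\theta^2$, whence
\begin{equation}\label{eq:Vtheta}
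V_\theta(z)\geq\min\{V_m(z),V_{-m}(z)\}+\frac{T-t_2}{2\Lambda}(m^2-\theta^2).
\end{equation}
Let $\alpha$ be optimal for $\Poc$, and put $y=\la x(T),n\ra-y_*$ and $\theta=-G'(y)$. By concavity, $y$ achieves the supremum in \eqref{eq:Gamma}, so $g(x(T))=g_\theta(x(T))+\Gamma(\theta)$. Then \eqref{eq:Gamma} and \eqref{eq:Vtheta} give
\[
V(0,z)=j_\theta(z,\alpha)+\Gamma(\theta)\geq\min\{V_m(z),V_{-m}(z)\}+\Big(\frac{T-t_2}{2\Lambda}-\frac{r_0}{2m}\Big)(m^2-\theta^2).
\]
On the other hand, $V(0,z)\leq\min\{V_m(z),V_{-m}(z)\}$ because $g\leq g_{\pm m}$. The coefficient of $m^2-\theta^2$ is positive, so $\theta=\pm m$. As $\Gamma(\pm m)=0$, it follows that $j_\theta(z,\alpha)=V_\theta(z)=V(0,z)$. Finally, $|G'|$ is maximal at $y$, so $G''(y)=0$.
\end{proof}

For given $z$, the Pontryagin system of $(\mathsf P^{\pm m})$ has only one solution. Indeed, the costates of its solutions are uniformly bounded, and two solutions share both $x(0)$ and $p(T)$. By \eqref{eq:size} and Gr\"onwall's Lemma,
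\[
\max|\Delta p|\leq C\eps\max|\Delta x|\qquad\text{and}\qquad\max|\Delta x|\leq C\max|\Delta p|,
\]
so they coincide. Since minimisers exist, any solution that we exhibit is the unique minimiser.

\paragraph*{Step 3: Explicit optimal trajectories.}
The response of the control to a tangential change of the costate $p_+$ is described, for $\xi\geq0$, by
\[
a(\xi):=\Pi(p_++\xi e)-u_0,\qquad\omega(\xi):=\la a(\xi),e\ra,\qquad\nu(\xi):=\la a(\xi),n\ra,\qquad k(\xi):=\int_0^\xi\omega .
\]
The function $\omega$ is Lipschitz and non-decreasing, $|a(\xi)|\leq\xi/\lambda$, and $\nu\leq0$. Set $\Lambda_1:=\Lambda+3m/R$ and $\xi_0:=\min\{c\lambda/2,2\Lambda_1R\}$.

\begin{lem}[Tangential response]\label{lem:response}
For $0\leq\xi\leq\xi_0$, it holds
\[
\frac{\xi}{4\Lambda_1}\leq\omega(\xi)\leq\frac c2,\qquad0\leq k(\xi)\leq\xi\omega(\xi),\qquad\xi\omega(\xi)+2m\nu(\xi)\geq\lambda\omega(\xi)^2 .
\]
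\end{lem}

\begin{proof}
The upper bound on $\omega$ and the bounds on $k$ are immediate. The last inequality is \eqref{eq:coco} applied to $p_++\xi e$ and $p_-$. For the lower bound on $\omega$, observe that
\[
k(\xi)=h(p_++\xi e)-h(p_+)-\xi\la u_0,e\ra=\max_{u\in U}\big\{\la p_++\xi e,u-u_0\ra-\psi(u)+\psi(u_0)\big\}.
\]
For $0\leq s\leq R$, the point $u=u_0+se-\frac{s^2}{R}n$ satisfies $|u-u_1|\leq R$ and $|u-u_0|^2\leq2s^2$. Since $p_+=\nabla\psi(u_0)+3mn$, this gives $k(\xi)\geq\xi s-\Lambda_1s^2$. Taking $s=\xi/(2\Lambda_1)$, we get $\xi\omega(\xi)\geq k(\xi)\geq\xi^2/(4\Lambda_1)$.
\end{proof}

The map $\xi\mapsto c\xi-k(\xi)$ is $C^1$ on $[0,\xi_0]$, with derivative in $[c/2,c]$. For small $\eps$, the relation
\begin{equation}\label{eq:Xi}
c\,\Xi(\zeta)-k(\Xi(\zeta))=2m\eps\Theta(\zeta)
\end{equation}
thus defines a $C^1$ function $\Xi:\R\to[0,\xi_0]$. It is positive exactly on $(0,\zeta_1)$, and $\Xi\leq C\eps$.

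Let $z$ belong to the slab $\Sc:=\{z:0<\la z,e\ra<cs_0\}$. On $[0,t_1]$, define two curves starting from $z$ and their costates by
\begin{equation}\label{eq:branches}
\begin{aligned}
\dot x_-&=u_0+\eps\Theta(\zeta)n,&\qquad p&=p_-,\\
\dot x_+&=u_0+a(\Xi(\zeta))+\eps\Theta(\zeta)n,&p&=p_++\Xi(\zeta)e,
\end{aligned}
\end{equation}
where $\zeta$ is evaluated along the curve in question. We have $\dot\zeta=1$ along $x_-$, and $\dot\zeta=1-\omega(\Xi(\zeta))/c\in[\frac12,1]$ along $x_+$. In both cases $\zeta$ starts in $(-s_0,0)$, reaches $0$ before time $s_0$, and exceeds $\zeta_1$ on $[t_0,t_1]$. The factor $\chi$ therefore has no effect along these curves.

Equation \eqref{eq:adj} is trivially satisfied along $x_-$. Along $x_+$, differentiating \eqref{eq:Xi} gives
\[
\frac{\mathrm d}{\mathrm dt}\Xi(\zeta)=\frac{2m\eps\Theta'(\zeta)}{c-\omega}\cdot\frac{c-\omega}{c}=\frac{2m\eps}{c}\Theta'(\zeta),
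\]
which is \eqref{eq:adj} because $\la p-p_-,n\ra=2m$. At time $t_1$ the costates equal $p_\pm$. We continue on $[t_1,T]$ with $p=\bar p(t)\pm mn$ and $\dot x_\pm=\Pi(p)$, so that $p(T)=-\nabla g_{\pm m}$. By Step 2, $x_\pm$ is the unique optimal trajectory of $(\mathsf P^{\pm m})$ from $z$.

At each $z\in\Sc$, the Lipschitz function $V_{\pm m}$ is touched from above by the $C^1$ function $j_{\pm m}(\cdot,\alpha)$, where $\alpha$ is the optimal control from $z$. The gradient of the latter at $z$ is $-p(0)=-p_\pm$. Hence $\nabla V_{\pm m}=-p_\pm$ almost everywhere in the convex set $\Sc$, and
\[
V_m(z)-V_{-m}(z)=-2m\la z,n\ra+2my_*+c_\eps\qquad\text{on }\Sc,
\]
with $c_\eps$ independent of $y_*$. We choose $y_*:=-c_\eps/(2m)$. Lemma \ref{lem:branches} then shows that
\begin{equation}\label{eq:choice}
\text{if $z\in\Sc$ and $\pm\la z,n\ra>0$, then $x_\pm$ is the unique optimal trajectory of $\Poc$ from $z$.}
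\end{equation}

\paragraph*{Step 4: Shape of the crack and conclusion.}
Integrating \eqref{eq:branches} with respect to the phase yields $x_\pm(t)=z+tu_0+E_\pm(\zeta(t,x_\pm(t)))$ on $[0,t_1]$, where
\[
E_-(\zeta):=\int_0^\zeta\eps\Theta\,n,\qquad E_+(\zeta):=\int_0^\zeta\frac{c\,(\eps\Theta\,n+a(\Xi))}{c-\omega(\Xi)} .
\]
Fix $t\in I$. Since $|E_\pm'|\leq C\eps$, the maps
\[
Z_\pm(x):=x-tu_0-E_\pm(\zeta(t,x))
\]
are $C^1$-diffeomorphisms of $\R^d$, and $x_\pm(t)=Z_\pm^{-1}(z)$ for $z\in\Sc$. We use the coordinates
\[
x=tu_0+c(t-\zeta)e+yn+x',\qquad x'\perp e,n,
\]
in which $\zeta$ is the phase. The variable $x'$ is absent if $d=2$. The two lips of the crack and its width are
\[
Y_\pm(\zeta):=\la E_\pm(\zeta),n\ra\qquad\text{and}\qquad\delta(\zeta):=Y_+(\zeta)-Y_-(\zeta).
\]
Let $\Rc:=\{0<\zeta<\zeta_0,\ |y|<R_0/4,\ |x'|<R_0/4\}$. Recall that $E_\pm(0)=0$, $0<t<s_0$ and $ct\leq R_0$. We can thus take $\zeta_0\in(0,\zeta_1)$ so small that $Z_\pm(\Rc)\subset\Sc\cap B(0,2R_0)$, and that $|Y_\pm|<R_0/4$ and $\omega(\Xi)\leq1$ on $(0,\zeta_0)$.

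\begin{lem}[Slip and opening of the crack]\label{lem:crack}
Let $\Rc_\pm:=\Rc\cap\{\pm(y-Y_\pm(\zeta))>0\}$. Each $x\in\Rc_\pm$ is the position at time $t$ of the unique optimal trajectory from $Z_\pm(x)$, and the corresponding control satisfies
\begin{equation}\label{eq:slip}
\la\alpha(t)-u_0,e\ra=\omega(\Xi(\zeta))\quad\text{on }\Rc_+,\qquad\la\alpha(t)-u_0,e\ra=0\quad\text{on }\Rc_- .
\end{equation}
Moreover, $\delta(0)=0$ and
\begin{equation}\label{eq:opening}
0<\frac{\lambda}{4m}\,\omega(\Xi(\zeta))^2\leq\delta'(\zeta)\leq\frac{4\Lambda_1}{m}\,\omega(\Xi(\zeta))^2\qquad\text{for }0<\zeta<\zeta_0 .
\end{equation}
\end{lem}

\begin{proof}
Since $\la Z_\pm(x),n\ra=y-Y_\pm(\zeta)$, the first claim follows from \eqref{eq:branches} and \eqref{eq:choice}. For the second, write $\xi=\Xi(\zeta)>0$ and evaluate $\omega,\nu,k$ at $\xi$. By definition, $(c-\omega)\delta'=c\nu+\eps\Theta\omega$. Eliminating $\Theta$ by means of \eqref{eq:Xi}, we find
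\[
2m(c-\omega)\delta'=c(\xi\omega+2m\nu)-k\omega .
\]
By Lemma \ref{lem:response}, the right-hand side is at least $(c\lambda-\xi)\omega^2\geq\frac12c\lambda\omega^2$, and at most $c\xi\omega\leq4\Lambda_1c\,\omega^2$. It remains to use $c/2\leq c-\omega\leq c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) The function $V(0,\cdot)$ is differentiable at $\mu^0$-almost every $z$. At such a point, \eqref{eq:super} forces $p(0)=-\nabla V(0,z)$. The optimal pair $(x(\cdot;z),\alpha(\cdot;z))$ is therefore unique, and depends measurably on $z$ through \eqref{eq:ham}. By Lemma \ref{lem:superpos}(b), there is an admissible pair with cost at most $\int V(0,\cdot)\dd\mu^0$. By Lemma \ref{lem:superpos}(a), the cost of any admissible pair is $\E\,j(0,X_0,\alpha)\geq\int V(0,\cdot)\dd\mu^0$, with equality only if $\alpha$ is almost surely optimal. Hence there is exactly one optimal pair. It is given by $\mu^*(t)=x(t;\cdot)_\#\mu^0$ and, for almost every $t$, by
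\begin{equation}\label{eq:ident}
u^*(t,x(t;z))=\alpha(t;z)\qquad\text{for $\mu^0$-almost every }z .
\end{equation}

(b) Let $t\in I$ satisfy \eqref{eq:ident}, and let $w\in W^{1,1}_{\loc}$ be a version of $u^*(t,\cdot)$. The density of $\mu^0$ is positive almost everywhere on $Z_\pm(\Rc_\pm)$, and $Z_\pm$ are diffeomorphisms. Hence $\la w-u_0,e\ra$ takes the values \eqref{eq:slip} Lebesgue-almost everywhere in $\Rc_\pm$.

On almost every line parallel to $n$, the map $w$ has an absolutely continuous representative. Its component along $e$ varies by $\omega=\omega(\Xi(\zeta))$ between $y=Y_-(\zeta)$ and $y=Y_+(\zeta)$. By Jensen's inequality, the bound $\omega\leq1$ and \eqref{eq:opening},
\[
\int_{Y_-(\zeta)}^{Y_+(\zeta)}\Phi(|\D w|)\dd y\geq\delta\,\Phi\Big(\frac\omega\delta\Big)=\frac{\omega^2}{\delta}\hat\Phi\Big(\frac\omega\delta\Big)\geq\frac{m}{4\Lambda_1}\,\frac{\delta'}{\delta}\,\hat\Phi\Big(\frac1\delta\Big).
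\]
We integrate in $(\zeta,x')$ and substitute $r=1/\delta(\zeta)$. For some $c'>0$, this gives
\[
\int_\Rc\Phi(|\D w|)\dd x\geq c'\int_{1/\delta(\zeta_0)}^{+\infty}\frac{\Phi(r)}{r^3}\dd r=+\infty .
\]

(c) As the agents do not interact, $\PN$ consists of $N$ independent copies of $\Poc$, and the rescaled covectors of \cite{BR} are the individual costates. The estimate \CO{} with constant $\rho_T$ is then the average over the agents of the inequalities
\[
\la\nabla^2g(x(T))\mathsf y(T),\mathsf y(T)\ra+\int_0^T\Big\la\Big(\nabla_x^2\ell-\sum_ip_i\nabla_x^2b_i\Big)\mathsf y,\mathsf y\Big\ra\dd t+\int_0^T\la\nabla^2\psi(\alpha)\mathsf w,\mathsf w\ra\dd t\geq\rho_T\int_0^T|\mathsf w|^2\dd t,
\]
where $\dot{\mathsf y}=\D_xb\,\mathsf y+\mathsf w$ and $\mathsf y(0)=0$. The first term vanishes by Lemma \ref{lem:branches}. By \eqref{eq:size}, the costates are uniformly bounded and the second term is at least $-C\eps\|\mathsf w\|_{L^2}^2$. The third is at least $\lambda\|\mathsf w\|_{L^2}^2$. The inequality thus holds with $\rho_T=\lambda-C\eps$, for every $\mathsf w\in L^2([0,T],\R^d)$.
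\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $(X,\alpha)$ and $b,\ell,g$ be as in Proposition \ref{prop:reduction}, and let $w$ be the feedback of Proposition \ref{prop:feedback} for these data. Almost surely, $X$ is an optimal trajectory of $\Poc$, so $u^*(t,X_t)=w(t,X_t)$ for almost every $t$. Since $X_t$ has law $\mu^*(t)$, Fubini's Theorem shows that $w(t,\cdot)$ is a version of $u^*(t,\cdot)$ for almost every $t$. The remaining claims are those of Proposition \ref{prop:feedback}.\qed

\section{Sharpness of the range of parameters and role of coercivity}\label{sec:sharp}

In this section, we show that the example cannot be pushed to larger $\lambda$ or to later times, and we return to the discrete problems. The next proposition is an explicit form of the Lipschitz regime of \cite{BR,CR}.

\begin{prop}[The Lipschitz regime]\label{prop:lip}
Assume \Hoc. Let $R_p$ bound the optimal costates, and set
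\[
\gamma:=\|\nabla^2g\|_\infty,\qquad\beta:=\|\D_xb\|_\infty+R_p\|\D_x^2b\|_\infty+\|\nabla_x^2\ell\|_\infty .
\]
Suppose that $t_*\in[0,T]$ satisfies $\lambda>(T-t_*)(\gamma+\beta T)e^{2\beta T}$. Then there is $C>0$ such that any two optimal trajectories satisfy $|\Delta\alpha(t)|\leq C|\Delta x(t)|$ for all $t\in[t_*,T]$.
\end{prop}

\begin{proof}
Fix $t\geq t_*$, and let $\mathcal X:=\max_{[t,T]}|\Delta x|$ and $\mathcal Y:=\|\Delta\alpha\|_{L^2(t,T)}$. Gr\"onwall's Lemma gives
\[
|\Delta p(t)|\leq C\mathcal X\qquad\text{and}\qquad\mathcal X\leq e^{\beta T}\big(|\Delta x(t)|+\sqrt{T-t}\,\mathcal Y\big).
\]
Integrating the inequality of Lemma \ref{lem:two} over $[t,T]$ yields $\lambda\mathcal Y^2\leq(\gamma+\beta T)\mathcal X^2+C\mathcal X|\Delta x(t)|$. Therefore
\[
\mathcal X\leq e^{\beta T}\sqrt{(T-t_*)(\gamma+\beta T)/\lambda}\;\mathcal X+C\sqrt{\mathcal X|\Delta x(t)|}+C|\Delta x(t)| .
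\]
The first coefficient is smaller than one, so $\mathcal X\leq C|\Delta x(t)|$. We conclude using $\lambda|\Delta\alpha(t)|\leq|\Delta p(t)|$.
\end{proof}

By Lipschitz extension and projection onto $U$, the optimal control then has uniformly Lipschitz versions for almost every $t\geq t_*$. For any data satisfying \eqref{eq:size}, we have $\gamma\leq1$ and $\beta=O(\eps)$, so this applies as soon as $t_*>T-\lambda+C'\eps$ for a suitable $C'$. When $\psi=\frac\lambda2|\cdot|^2$, Theorem \ref{thm:lower} can thus be extended neither to any $\lambda>T$, nor to any non-trivial interval $I$ reaching beyond $T-\lambda$.

Besides, the bounds of Proposition \ref{prop:reduction} do not depend on $\psi$. Under \HH, Proposition \ref{prop:lip} with $t_*=0$ therefore shows that all optimal controls have uniformly Lipschitz versions once $\lambda$ exceeds a constant depending on the other data. This recovers the regularity asserted in \cite[Theorem 1]{BR} without going through \CO. The coercivity estimate alone does not suffice, as can be seen directly on the discrete problems.

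\begin{cor}[Blow-up of the discrete Lipschitz constants]\label{cor:N}
Consider the data \eqref{eq:data}, for which \CO{} holds uniformly. Let $(x_i^*,u_i^*)_{1\leq i\leq N}$ be solutions of $\PN$, with controls continuous in time, whose initial empirical measures converge narrowly to $\mu^0$. Then for every $t\in I$, any maps $w_N:\R^d\to\R^d$ such that $w_N(x_i^*(t))=u_i^*(t)$ for all $i$ satisfy $\Lip(w_N)\to+\infty$.
\end{cor}

\begin{proof}
The sets $Z_\pm(\Rc_\pm)$ are open and contained in $\supp(\mu^0)$, so each of their points is a limit of initial positions of agents. By Lemma \ref{lem:crack}, each point of $\Rc_\pm$ is a limit of positions at time $t$, and the components $\la u_i^*(t)-u_0,e\ra$ converge to the values \eqref{eq:slip}. Choosing two such points with the same $(\zeta,x')$ and letting them approach the lips, we get
\[
\liminf_{N\to+\infty}\Lip(w_N)\geq\sup_{0<\zeta<\zeta_0}\frac{\omega(\Xi(\zeta))}{\delta(\zeta)} .
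\]
If this supremum were finite, \eqref{eq:opening} would give $\delta'\leq C\delta^2$. Since $\delta(0)=0$, this would force $\delta\equiv0$, which contradicts \eqref{eq:opening}.
\end{proof}

\begin{rmk}[Consequence for the coercivity theorem]
When $\psi$ is $C^{2,1}$, the example satisfies the assumptions of \cite[Theorem 2]{BR}, and Corollary \ref{cor:N} contradicts its conclusion. The difficulty lies at the end of Step 2 in \cite[Section 5.1]{BR}, where feedbacks defined on disjoint neighbourhoods of the individual trajectories are glued together. A common Lipschitz constant on each neighbourhood gives no bound on their union. In our example, each of the two groups follows a Lipschitz feedback, and the singularity only appears when they are compared.
\end{rmk}

\begin{rmk}[Scope of the example]
The construction uses time-dependent data, a direction $e$ tangent to the interface, and the exact flatness of that interface. We do not claim that the failure of $W^{1,2}$ regularity persists under perturbations of the data. Theorem \ref{thm:lower} also leaves aside dimension one, as well as the range $\lambda\leq T\leq\Lambda$ for non-quadratic control costs.
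\end{rmk}

\end{document}
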